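# Countable dictionaries for which orthogonal matching pursuit is exactly optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the countable normalized dictionaries in a Hilbert space of dimension at least three for which Orthogonal Matching Pursuit (OMP) gives a best $m$-term approximation of every element for every $m$. In complex spaces they are the orthogonal sums of single atoms and of closed unions of orthonormal bases of planes. In real spaces there are, up to signs, exactly two more kinds: finite bases in which all pairs of atoms have the same positive scalar product, and the vertices of a regular tetrahedron. For these countable dictionaries optimality in the first three steps implies optimality in all steps, while two steps do not suffice. We also characterize the normalized bases of $\mathbb R^n$, $n\ge3$, for which forward selection always finds a best subset.

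**Keywords:** Orthogonal matching pursuit, best $m$-term approximation, Lebesgue inequalities, equiangular lines, forward selection.

**AMS classification:** 41A46 (41A65, 46C05, 62J05)

## 1 Introduction

The subject of this paper is the class of dictionaries on which Orthogonal Matching Pursuit loses nothing in comparison with best $m$-term approximation.

Let $\mathcal H$ be a real or complex Hilbert space. A *dictionary* $\mathbf\Phi$ is a set of pairwise non-proportional unit vectors, called *atoms*, with dense linear span. Unless stated otherwise, **dictionaries are countable**, which includes finite. Put
$$N(f)=\sup_{\phi\in\mathbf\Phi}|\langle f,\phi\rangle|,$$
and call an atom attaining this supremum a *maximizer* for $f$. A *run* of OMP on $f$ is built as follows.

- Start with $f_0=f$.
- Choose a maximizer $\phi_m$ for $f_{m-1}$, and let $f_m$ be the component of $f$ orthogonal to $\phi_1,\dots,\phi_m$.

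Once a residual is zero, all later ones are zero. We write $\sigma_m(f)$ for the infimum of the distances from $f$ to subspaces spanned by at most $m$ atoms. Thus $\|f_m\|\ge\sigma_m(f)$, with equality for $m=1$.

Bechler and Wojtaszczyk [2] begin their study of OMP by noting that
$$\|f_m\|=\sigma_m(f)\qquad\text{for all } f \text{ and } m \tag{1.1}$$
holds for orthonormal bases. They add, without proof, that there are no other cases. This remark has exceptions, and we ask: *which dictionaries satisfy* (1.1)?

We give a complete answer for countable dictionaries when $\dim\mathcal H\ge3$. Apart from orthogonal sums of one- and two-dimensional pieces, solutions exist only over the reals. Up to signs, they are the bases of $\mathbb R^n$ with
$$\langle\phi_i,\phi_j\rangle=\rho\in(0,1)\qquad(i\ne j) \tag{1.2}$$
and the regular tetrahedron. In (1.2) both $n$ and $\rho$ are arbitrary, so OMP can be exactly optimal on a basis whose atoms are nearly parallel. We also show that (1.1) for $m\le3$ implies (1.1) for all $m$.

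The usual estimates for OMP assume small coherence [6, 7] or a restricted isometry property [2, 3, 11], and allow a constant factor or additional steps. They do not detect (1.1). The closest earlier work is by Vishnevetskiy. He gave conditions, necessary or sufficient, for the *pure* greedy algorithm to coincide with best $m$-term approximation [8, 9] or with OMP [10]. Our orthogonal sums belong to that setting, and we claim no novelty for them as examples. On the other two kinds the pure greedy algorithm is not optimal. For thresholding with respect to bases of Banach spaces, the analogous problem was solved by Albiac and Wojtaszczyk [1].

## 2 Dictionaries

Multiplying atoms by scalars of modulus one changes neither the residuals nor $\sigma_m$, and we do so freely. Let $\widetilde{\mathbf\Phi}$ be the set of all such multiples of atoms. We call $\mathbf\Phi$ *closed* if $\widetilde{\mathbf\Phi}$ is closed. An atom $a$ is *isolated* if $\sup_{\phi\ne a}|\langle a,\phi\rangle|<1$. In finite dimension a closed dictionary is a countable compact subset of projective space, so its isolated atoms are dense in it by Baire's theorem.

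A *flat* is a subspace spanned by finitely many atoms. A *plane* always means a two-dimensional flat.

**Definition 1.** A dictionary is *optimal* if every $f$ has a maximizer and every run satisfies (1.1). It is *$r$-optimal* if every $f$ has at least one run with $\|f_m\|=\sigma_m(f)$ for all $m\le r$.

Every closed dictionary in dimension at most two is optimal. In higher dimensions we need the following list.

**Definition 2.** We distinguish three types of dictionaries, up to multiplication of atoms by scalars of modulus one.

- *Type A.* The space is an orthogonal sum of subspaces $\mathcal H_i$ of dimension one or two, and $\mathbf\Phi=\bigcup_i\mathbf\Phi_i$, where $\mathbf\Phi_i$ is a closed dictionary in $\mathcal H_i$. If $\dim\mathcal H_i=2$, every atom of $\mathbf\Phi_i$ is orthogonal to another atom of $\mathbf\Phi_i$.
- *Type B.* The dictionary is a basis of $\mathbb R^n$ satisfying (1.2).
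- *Type C.* The dictionary consists of four unit vectors in $\mathbb R^3$ with pairwise scalar products $-1/3$.

**Proposition 2.1.** *Dictionaries of types A, B and C are optimal.*

*Proof.* **Type A.** Let $P_i$ be the orthogonal projection onto $\mathcal H_i$, and put
$$s_i=\max_{\phi\in\mathbf\Phi_i}|\langle f,\phi\rangle|,\qquad t_i=(\|P_if\|^2-s_i^2)^{1/2}.$$
The $s_i$ are square summable, so $f$ has a maximizer. If $\dim\mathcal H_i=2$ and $a$ attains $s_i$, then $t_i=|\langle f,a'\rangle|$ for the atom $a'\in\mathbf\Phi_i$ orthogonal to $a$. Hence $t_i\le s_i$.

The squared norm of the projection of $f$ onto a span of $m$ atoms is at most the sum of the $m$ largest of the numbers $s_i^2,t_i^2$. When OMP first enters $\mathcal H_i$, it removes $s_i^2$ from the squared error and leaves in $\mathcal H_i$ a multiple of an atom, of length $t_i$. A second visit removes $t_i^2$. Since $t_i\le s_i$, each step removes the largest number not yet used.

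**Type B.** We use induction on $m$, for all $n$ and $\rho$ at once. Let $2\le m\le n$ and $y_i=\langle f,\phi_i\rangle$. We may assume that OMP first selects $\phi_1$ and that $y_1=\max_i|y_i|$.

We claim that some best set of $m$ indices contains $1$. Let $S$ be a best set with $1\notin S$. Choose $j\in S$ with the largest $y_j$, and put $R=S\setminus\{j\}$. All atoms $\phi_i$, $i\notin R$, have the same projection onto $\operatorname{span}\{\phi_l:l\in R\}$, namely
$$\gamma\sum_{l\in R}\phi_l,\qquad \gamma=\frac{\rho}{1+(m-2)\rho}.$$
So adding $i$ to $R$ lowers the squared error by $c(y_i-\mu)^2$, where $\mu=\gamma\sum_{l\in R}y_l$ and $c>0$ does not depend on $i$. Since $0\le(m-1)\gamma\le1$ and $|y_j|\le y_1$, we have
$$\mu\le\max(y_j,0)\le (y_1+y_j)/2.$$
Therefore
$$(y_1-\mu)^2-(y_j-\mu)^2=(y_1-y_j)(y_1+y_j-2\mu)\ge0,$$
and $R\cup\{1\}$ is also a best set.

It follows that $\sigma_m(f)$ is the error of best $(m-1)$-term approximation of $f_1$ by the vectors $(\phi_i-\rho\phi_1)/\sqrt{1-\rho^2}$, $i>1$. These satisfy (1.2) with $\rho/(1+\rho)$ in place of $\rho$. The rest of the run is a run for this new basis, so the induction hypothesis applies.

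**Type C.** Only $m=2$ needs proof. Take $\mathcal H=\{x\in\mathbb R^4:\sum x_i=0\}$, with $\phi_i$ the normalized projection of the $i$-th coordinate vector. Then $\langle x,\phi_i\rangle$ is a fixed multiple of $x_i$. The distance from $x$ to $\operatorname{span}(\phi_i,\phi_j)$ is $|x_k-x_l|/\sqrt2$, where $k,l$ are the other two indices.

We may assume that $x_1\ge x_2\ge x_3\ge x_4$ and that $\phi_1$ is selected first. Then $x_1+x_4\ge0\ge x_2+x_3$, so $x_1-x_2\ge x_3-x_4$. Hence some nearest plane contains $\phi_1$. All other atoms make the same angle with $\phi_1$, so the second step finds a nearest plane among those through $\phi_1$. □

## 3 Main results

Our main theorem says that this list is complete.

**Theorem 3.1.** *Let $\mathbf\Phi$ be a countable dictionary in a real or complex Hilbert space of dimension at least three. The following are equivalent:*

*(i) $\mathbf\Phi$ is optimal;*

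*(ii) $\mathbf\Phi$ is $3$-optimal;*

*(iii) $\mathbf\Phi$ is of type A, or the space is real and $\mathbf\Phi$ is of type B or C.*

We shall deduce it from the three-dimensional case.

**Proposition 3.2.** *A countable $2$-optimal dictionary in $\mathbb R^3$ is of type A, B or C. A countable $2$-optimal dictionary in $\mathbb C^3$ is of type A.*

The proof needs several lemmas. Identity (3.1) below is a form of Tropp's exact recovery condition [7].

**Lemma 3.3.** *Let $\mathbf\Phi$ be $r$-optimal and let $F$ be a flat of dimension $k\le r$. Then $\mathbf\Phi$ is closed, $\mathbf\Phi\cap F$ is $k$-optimal in $F$, and*
$$N(f)=\max_{\phi\in\mathbf\Phi\cap F}|\langle f,\phi\rangle|\qquad(f\in F). \tag{3.1}$$

*Proof.* If $f$ is a limit of points of $\widetilde{\mathbf\Phi}$, then $N(f)=\|f\|=1$. Since $f$ has a maximizer, $f\in\widetilde{\mathbf\Phi}$.

There are countably many flats. So the vectors of $F$ that lie in no other flat of dimension at most $k$ are dense in $F$. For such an $f$, an optimal run has $f_k=0$ and therefore selects only atoms in $F$. It is then an optimal run for $\mathbf\Phi\cap F$ as well. Continuity gives (3.1).

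For arbitrary $f\in F$, approximate it by such vectors and pass to a subsequence along which the $k$ selected atoms converge in $\widetilde{\mathbf\Phi}\cap F$. As long as the limiting residual is nonzero, the next limiting atom is a maximizer for it, and so is independent of the earlier ones. Thus the next residuals converge too. Since $\sigma_m$ is continuous, the limit is an optimal run on $f$. □

**Lemma 3.4.** *Let $\mathbf\Phi$ be $(k+1)$-optimal and let $F$ be a $k$-dimensional flat. Suppose that for every $u\perp F$ there is $f\in u+F$ such that the first $k$ atoms of every run on $f$ span $F$. Then*
$$\max_{\phi\in\mathbf\Phi\cap F'}\operatorname{dist}(\phi,F)$$
*is the same for all $(k+1)$-dimensional flats $F'\supset F$.*

*Proof.* We may assume $\dim F^\perp\ge2$. Put $\delta(\phi)=\operatorname{dist}(\phi,F)$ and
$$M(u)=\sup_{\phi\notin F}|\langle u,\phi\rangle|/\delta(\phi).$$
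Both $M$ and $N$ are norms on $F^\perp$. For $0\neq u\perp F$, take an optimal run on the corresponding $f$. Its $(k+1)$-st atom $\phi$ is a maximizer for $u$, and is also a best atom to add to $F$. After multiplying $\phi$ by a scalar of modulus one we get
$$\langle u,\phi\rangle=N(u)=\delta(\phi)M(u). \tag{3.2}$$

Restrict to a finite-dimensional subspace $W\subset F^\perp$ with $\dim W\ge 2$. The functional $\ell=\operatorname{Re}\langle\cdot,\phi\rangle$ satisfies $\ell\le N$ and $\ell\le\delta(\phi)M$, with equality at $u$. Wherever both norms are differentiable, $\log N$ and $\log M$ therefore have the same derivative $\ell/\ell(u)$. So the locally Lipschitz function $\log(N/M)$ has zero derivative almost everywhere on the connected set $W\setminus\{0\}$. It follows that $N=hM$ on $F^\perp$ for a constant $h$.

For a unit vector $u\in F'\cap F^\perp$ we have $M(u)=1$. Every atom $\psi\in F'$ satisfies $\delta(\psi)=|\langle u,\psi\rangle|\le h$. The atom in (3.2) satisfies $\langle u,\phi\rangle=\delta(\phi)=h$, so it lies in $F'$. □

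If $a$ is isolated, it is the only maximizer for $u+ta$ when $t$ is large. Thus, in a $2$-optimal dictionary, for each isolated atom $a$,
$$\min_{\phi\in\mathbf\Phi\cap L}|\langle a,\phi\rangle|\quad\text{is the same for all planes }L\ni a. \tag{3.3}$$

**Lemma 3.5.** *If a $2$-optimal dictionary in dimension three has an atom $p$ orthogonal to all other atoms, then it is of type A.*

*Proof.* Let $a\ne p$ be isolated. Comparing the planes $\operatorname{span}(a,p)$ and $p^\perp$ in (3.3), we find an atom in $p^\perp$ orthogonal to $a$. This extends to all atoms $a\neq p$, because the dictionary is closed and its isolated atoms are dense. □

**Lemma 3.6.** *Let $\mathbf\Phi$ be a basis of $\mathbb R^3$. Suppose that, for a dense set of $f$, some plane nearest to $f$ contains a maximizer for $f$. Then $\mathbf\Phi$ is orthonormal or of type B.*

*Proof.* Let $n_i$ be a unit normal to the plane omitting $\phi_i$. Put $c_i=\langle n_j,n_k\rangle$, where $\{i,j,k\}=\{1,2,3\}$. Define $f$ by $\langle f,n_i\rangle=1$ for all $i$. Then
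$$\operatorname{dist}(f,\mathbb R\phi_i)^2=2/(1+c_i).$$
Suppose that $c_3>\max(c_1,c_2)$. Then $\phi_3$ is the only maximizer near $f$. Decreasing $\langle f,n_3\rangle$ slightly, we obtain an open set on which the only nearest plane omits $\phi_3$, a contradiction. So the largest $c_i$ occurs at least twice, for every choice of signs of the normals.

Arrange that $c_3=c:=\max_i|c_i|$. Applying the last conclusion before and after reversing $n_3$ gives $\{c_1,c_2\}=\{c,-c\}$. One more reversal makes all $c_i$ equal to $-c$. The Gram matrix of the normals is now $(1+c)I-cJ$, where $J$ is the matrix of ones, so $0\le c<1/2$. Its inverse is a positive multiple of $I+\frac{c}{1-2c}J$. This inverse is the Gram matrix of the dual basis, which consists of multiples of the atoms. □

*Proof of Proposition 3.2, real case.* For a plane $L$, call the components of its unit circle with $\widetilde{\mathbf\Phi}$ removed the *gaps* of $L$. They are open arcs of length less than $\pi$. A *crossing* is a unit vector outside $\widetilde{\mathbf\Phi}$ that lies in two distinct planes.

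**Step 1.** *A crossing $v\in L\cap L'$ is the midpoint of its gap in $L$, and the endpoints $a,c$ of that gap satisfy $\langle v,a\rangle=\langle v,c\rangle=N(v)$.*

By (3.1), $N(g)=\max(\langle g,a\rangle,\langle g,c\rangle)$ for $g\in L$ near $v$. Also by (3.1), there is $b\in\widetilde{\mathbf\Phi}\cap L'$ with $\langle v,b\rangle=N(v)$. Suppose that $\langle v,a\rangle>\langle v,c\rangle$. Then the linear functional $\langle\cdot,a-b\rangle$ on $L$ is nonnegative near $v$ and vanishes at $v$. So it vanishes on $L$, and evaluating it at $a$ gives $a=b$. Hence $a\in L\cap L'=\mathbb Rv$, a contradiction.

In Steps 2–4 we assume that a crossing $v\in L\cap L'$ exists. By Step 1 we can choose orthonormal coordinates in which $v=e_3$ and the endpoints of its two gaps are
$$a=(x,y,z),\quad b=(-x,y,z),\quad c=(-x,-y,z),\quad d=(x,-y,z),$$
with $x,y,z>0$. Here $L=\operatorname{span}(a,c)$ and $L'=\operatorname{span}(b,d)$.

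**Step 2.** *An atom outside $L\cup L'$ is $\pm e_1$ or $\pm e_2$.*

Represent the direction of $(xX,yY,z)$ by the point $(X,Y)$. Then $a,b,c,d$ become the vertices of $[-1,1]^2$, and the two gaps become the open diagonals. A line which meets the open square but misses its centre cuts an open diagonal away from the centre. By Step 1, such a line cannot represent a plane.

Let $\psi=(xX,yY,zZ)$ be an atom outside $L\cup L'$. The plane spanned by $\psi$ and the vertex $(\varepsilon,\varepsilon')$ does not contain $v$. It is represented by the line through that vertex with direction $(X-\varepsilon Z,\,Y-\varepsilon'Z)$. This line misses the open square, so
$$(\varepsilon X-Z)(\varepsilon'Y-Z)\le0 .$$
Summing over the four vertices gives $Z=0$. The four inequalities then give $XY=0$.

**Step 3.** *The only atoms in $L\cup L'$ are $a,b,c,d$.*

By symmetry it suffices to exclude an atom $\psi=\alpha a+\gamma c$ with $\alpha\gamma\ne0$. The plane $K=\operatorname{span}(\psi,b)$ meets $L$ in $\mathbb R\psi$ and $L'$ in $\mathbb Rb$. It contains neither $e_1$, which is parallel to $a-b$, nor $e_2$, which is parallel to $b-c$. So $K$ has just two atoms, and the midpoints of its gaps have directions $\pm(\psi\pm b)$.

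The planes $\operatorname{span}(a,d)$ and $\operatorname{span}(c,d)$ contain neither $\psi$ nor $b$, so each meets $K$ in a crossing. Since $b=a+c-d$, we have
$$\psi\pm b=(\alpha\pm1)a+(\gamma\pm1)c\mp d .$$
Step 1 therefore gives $|\alpha|=|\gamma|=1$. As $a+c$ is parallel to $v$, we may take $\psi=a-c$. Then $4x^2+4y^2=1$, so $2y<1$.

Now $\psi+b=2a-d=a+2ye_2$ is the direction of a crossing in $\operatorname{span}(a,d)$. The atoms of this plane are $a$, $d$ and possibly $e_2$. So the gap containing this crossing runs from $a$ to $e_2$, or from $a$ to $-d$. Its midpoint has direction $a+e_2$ or $e_2$, respectively. Both contradict Step 1.

**Step 4.** *The dictionary is of type C.*

It is finite, so (3.3) holds at every atom. If both $e_1$ and $e_2$ were atoms, (3.3) at $e_1$ would give $0=x$. So we may assume that $e_2$ is not an atom.

Apply (3.3) at $a$. The planes $\operatorname{span}(a,c)$ and $\operatorname{span}(a,d)$ give $|2z^2-1|=|1-2y^2|$. Since $y^2+z^2<1$, this forces $y=z$, and the common value is $x^2$. We have $\langle a,e_1\rangle=x>x^2$, so the plane $\operatorname{span}(a,b)$ gives $|1-2x^2|=x^2$, whether or not $e_1$ is an atom. Thus $x=y=z=1/\sqrt3$, and $a,-b,c,-d$ form a regular tetrahedron.

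If $e_1$ were an atom, it would be the only maximizer for $f=(3,2,0)$, since $3>5/\sqrt3$. Both planes through $e_1$ are at distance $\sqrt2$ from $f$, whereas $\operatorname{dist}(f,L)=1/\sqrt2$. So $e_1$ is not an atom.

**Step 5.** *If there is no crossing, the dictionary is of type A or B.*

Suppose first that no plane has three atoms. Then there are only three atoms, since four would produce a crossing, and Lemma 3.6 applies.

Otherwise let $L$ be a plane with at least three atoms. Suppose that two atoms $p,q$ lie outside $L$. We use the classical construction of a harmonic conjugate. The plane $\operatorname{span}(p,q)$ meets $L$ in the line of an atom $s$. As $L$ has at least three atoms, and only countably many, it has a gap whose endpoints $a,c$ differ from $\pm s$.

Write $q=\alpha a+\gamma c+\beta p$. Then $\beta\ne0$, and $\alpha\gamma<0$ because $\alpha a+\gamma c$ is a nonzero multiple of $s$. The vector $\alpha a+\beta p=q-\gamma c$ lies in two distinct planes, so it is a multiple of an atom. The same holds for $\gamma c+\beta p$. These two atoms span a plane other than $L$ which contains $\alpha a-\gamma c$. This vector or its negative points into the gap, so we have found a crossing.

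Hence exactly one atom $p$ lies outside $L$. It is isolated, and each plane through it has two atoms. By (3.3), $|\langle p,\phi\rangle|$ is constant on $\mathbf\Phi\cap L$. A nonzero linear functional on $L$ cannot have the same modulus at three pairwise non-proportional unit vectors. So $p\perp L$, and Lemma 3.5 applies. □

In the complex case the obstruction comes from the freedom to rotate phases.

**Lemma 3.7.** *Let $\mathbf\Phi$ be a countable $2$-optimal dictionary in $\mathbb C^3$. Let $a$ be an isolated atom which is not orthogonal to all other atoms. Then $a$ lies in exactly two planes, and they meet $a^\perp$ in orthogonal lines.*

*Proof.* We first observe that
$$\text{every maximizer } b \text{ for } f \text{ lies in a plane at distance } \sigma_2(f) \text{ from } f. \tag{3.4}$$
Indeed, let $\langle f,b\rangle>0$. For $t>0$ the only maximizer for $f+tb$ is $b$. So $\sigma_2(f+tb)$ is the attained minimum of $\operatorname{dist}(f+tb,L)=\operatorname{dist}(f,L)$ over the planes $L\ni b$. Now let $t\to0$.

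For each plane $L\ni a$ choose a unit vector $e_L\in L\cap a^\perp$. On $a^\perp$ define
$$M(u)=\max_L|\langle u,e_L\rangle|,\qquad C_L=\{u\ne0:|\langle u,e_L\rangle|=M(u)\}.$$
Thus $u\in C_L$ means that $L$ is nearest to $a+u$ among the planes through $a$. Extrema over the atoms other than $a$ are attained, since $a$ is isolated.

Let $\pi:a^\perp\setminus\{0\}\to S^2$ be the Hopf map. It is continuous and open, and $|\langle u,u'\rangle|^2=(1+\pi u\cdot\pi u')/2$ for unit vectors. The points $\pi e_L$, which we call *sites*, form a countable compact set. Their Voronoi cells in $S^2$ are convex, and $C_L$ is the preimage of the cell of $\pi e_L$.

For an atom $\phi=\lambda a+\nu e_L\ne a$, the condition $|\langle a+u,\phi\rangle|\le1$ says that $\langle u,e_L\rangle$ lies in a disc $\Delta_\phi\subset\mathbb C$. This disc has radius $1/|\nu|\ge1$ and contains $0$. The distance from $0$ to its boundary is
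$$r_\phi=\sqrt{(1-|\lambda|)/(1+|\lambda|)}.$$
By hypothesis, $r=\min r_\phi$ lies in $(0,1)$.

Let $q_L$ be the Minkowski functional of $\Omega_L=\bigcap_{\phi\in L,\,\phi\neq a}\Delta_\phi$. Let $q$ be that of the convex body $\{u\in a^\perp:N(a+u)\le1\}$. Consider the open cone
$$U=\{u:\ \|u\|<\sqrt2\,r\,q(u),\quad M(u)<q(u)\}.$$

**Step 1.** *If the cell of $\pi e_L$ has nonempty interior, then*
$$q(u)=q_L(\langle u,e_L\rangle)\qquad(u\in U\cap C_L). \tag{3.5}$$

Fix an atom $b\ne a$. Let $K=\operatorname{span}(a,b)$, let $w$ be a unit normal to $K$, and let $e'\in K$ be a unit vector orthogonal to $b$. Planes $L\ni a$ and $L'\ni b$ have unit normals
$$n=\alpha e_K+\beta w,\qquad n'=\alpha'e'+\beta'w .$$
Suppose that $\alpha\beta\ne0$. We claim that the identity
$$|\langle a+u,n\rangle|^2=|\langle a+u,n'\rangle|^2 \tag{3.6}$$
cannot hold on the whole cylinder $\{u=\zeta e_K+tw:\ \zeta\in\partial\Delta_b,\ t\in\mathbb C\}$. For fixed $\zeta$, its left side has exactly one zero in $t$. If the identity held, comparing zeros would give $\beta'\ne0$ and
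$$\langle a+\zeta e_K,\ (\alpha/\beta)e_K-(\alpha'/\beta')e'\rangle=0\qquad(\zeta\in\partial\Delta_b).$$
The vectors $a+\zeta e_K$ span $K$, so $e_K$ would be parallel to $e'$, which is false.

By real analyticity, (3.6) holds only on a null subset of the cylinder. The positive multiples of this subset form a null set in $a^\perp$. Discard these sets for all the countably many triples $(b,L,L')$ with $\alpha\beta\neq0$.

Take a remaining $u\in U\cap C_L$, scaled so that $q(u)=1$. The maximizers for $a+u$ include $a$ and some $b\ne a$. By (3.4), equation (3.6) holds for $L$ and some $L'\ni b$. Hence $\alpha\beta=0$. Since $|\langle u,e_K\rangle|\ge r$ and $\|u\|<\sqrt2r$, we have
$$\operatorname{dist}(a+u,L)\le\operatorname{dist}(a+u,K)=|\langle u,w\rangle|<|\langle u,e_K\rangle|.$$
This excludes $\beta=0$. So $L=K$, and (3.5) holds at $u$. Finally, $C_L$ is the closure of its interior, so (3.5) extends to all of $U\cap C_L$ by continuity.

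**Step 2.** *No nondegenerate arc in $\pi(U)$ belongs to two different cells.*

Suppose that the cells of $L$ and $L'$ share such an arc. It lies on the great circle bisecting their sites, so both cells have nonempty interior. Choose $u\in U$ above an interior point of the arc, with $q(u)=1$. Use $\zeta=\langle u,e_L\rangle$ and $\zeta'=\langle u,e_{L'}\rangle$ as coordinates on $a^\perp$. Then $|\zeta|=|\zeta'|=M(u)<1$.

A small rotation of $\zeta$, with $\zeta'$ fixed, keeps $u$ in $U\cap C_L\cap C_{L'}$. By (3.5),
$$q_L(e^{i\theta}\zeta)=q_{L'}(\zeta')=1\qquad\text{for all small }\theta .$$
So $\partial\Omega_L$ contains an arc of a circle of radius less than one. This is impossible, because $\partial\Omega_L$ is covered by countably many circles of radius at least one.

**Step 3.** Choose $\phi$ with $r_\phi=r$. Let $L=\operatorname{span}(a,\phi)$, with unit normal $w$, and choose $\zeta_0\in\partial\Delta_\phi$ with $|\zeta_0|=r$. Put $u_t=\zeta_0e_L+tw$ for $|t|<r$. Then
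$$q(u_t)\ge1,\qquad\|u_t\|<\sqrt2r,\qquad M(u_0)=r<1. \tag{3.7}$$
In particular $u_0\in U$. Let $U_0$ be the component of $U$ containing it.

The connected open set $\pi(U_0)$ contains the site $\pi e_L$, and hence an isolated site $\xi$. Suppose that it met the boundary of the cell of $\xi$. Then a small cap in $\pi(U_0)$ would contain uncountably many points of that boundary. Each of them lies in another cell, so two lie in the same one. The arc joining these two contradicts Step 2.

So $\pi(U_0)$ is contained in the cell of $\xi$. A site lies only in its own cell, so $\xi=\pi e_L$ and $U_0\subset C_L$.

The set of $t$ with $u_t\in U_0$ is open and contains $0$. It is also closed in the disc $|t|<r$. Indeed, at a limit point we have $u_t\in C_L$, so $M(u_t)=r$, and $u_t\in U$ by (3.7). Thus all $u_t$ lie in $C_L$.

Their images fill the open hemisphere centred at $\pi e_L$. Therefore the only possible other site is the antipode of $\pi e_L$. There is another site, since the atoms span $\mathbb C^3$. □

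*Proof of Proposition 3.2, complex case.* By Lemma 3.5 it suffices to find an atom orthogonal to all others. Suppose there is none. Then Lemma 3.7 applies to every isolated atom.

Take an isolated atom $a$, with its two planes $L_1,L_2$, so that $\mathbf\Phi\subset L_1\cup L_2$. By density there are isolated atoms $a_1\notin L_2$ and $a_2\notin L_1$. Since $a_1$ lies in only two planes, the only atoms of $L_2$ are $a$ and $a_2$. The same argument applies to $L_1$, so $\mathbf\Phi=\{a,a_1,a_2\}$.

The orthogonality in Lemma 3.7 gives $\langle a_1,a_2\rangle=\langle a_1,a\rangle\langle a,a_2\rangle$, and similarly at the other two atoms. So each of the three moduli is the product of the other two. They are less than one, and hence all vanish, a contradiction. □

*Proof of Theorem 3.1.* In view of Proposition 2.1, only (ii)$\Rightarrow$(iii) needs proof. By Lemma 3.3 and Proposition 3.2, the atoms in each three-dimensional flat form a dictionary of type A, B or C, and only type A occurs in the complex case.

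For a plane $L$, let $\rho(L)$ be the least value of $|\langle\phi,\psi\rangle|$ over the atoms of $L$. In each of the three types this number is the same for all planes. Two distinct planes with a common atom span a three-dimensional flat, and any two planes share atoms with a third. Hence $\rho(L)=\rho$ does not depend on $L$.

**Case $\rho=0$.** All three-dimensional flats are of type A. Let $L$ be spanned by two non-orthogonal atoms, and let $\chi\notin L$ be an atom. Then $L$ must be a summand of $\operatorname{span}(L,\chi)$. So $\chi\perp L$, and every atom of $L$ has an orthogonal partner in $L$.

It follows that two distinct planes of this kind are orthogonal. An atom lying in none of them is orthogonal to all other atoms. As $\mathbf\Phi$ is closed, it is of type A.

**Case $\rho>0$.** The space is real, and $|\langle\phi,\psi\rangle|=\rho$ for all distinct atoms. For three distinct atoms, the product of their three scalar products is positive in type B and negative in type C.

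Suppose first that no flat is of type C. Choose signs so that $\langle\phi_1,\phi_i\rangle=\rho$ for all $i>1$. Then all scalar products of distinct atoms equal $\rho$. If $\mathbf\Phi$ is finite, it is of type B. If it is infinite, we can identify $\mathcal H$ with $\ell^2$ so that $\phi_i=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_i$ for $i\ge1$. The vector
$$f=\rho^{-1/2}e_0-(1-\rho)^{-1/2}\sum_{i\ge1}2^{-i}e_i$$
satisfies $\langle f,\phi_i\rangle=1-2^{-i}$. It has no maximizer, contrary to (ii).

Now suppose that a flat $E$ is of type C, with atoms $a_1,\dots,a_4$ summing to zero. Then $\rho=1/3$. We must show that $E=\mathcal H$.

Let $p\notin E$ be an atom. The numbers $\langle p,a_i\rangle=\pm1/3$ sum to zero, so we may assume that $\langle p,a_1\rangle=1/3$ and $\langle p,a_2\rangle=-1/3$. Put $F=\operatorname{span}(a_1,a_2)$. The flat $\operatorname{span}(F,p)$ is of type B, so $p$ is its only atom outside $F$. A direct computation gives
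$$\operatorname{dist}(p,F)^2=\tfrac56,\qquad \operatorname{dist}(a_3,F)^2=\operatorname{dist}(a_4,F)^2=\tfrac23. \tag{3.8}$$

For $u\perp F$ take $f=u+3ta_1+ta_2$ with $t>3\|u\|$. Then $\langle f,a_1\rangle=8t/3$, while all other atoms give at most $2t+\|u\|$ in modulus. So $a_1$ is selected first, and $f_1=u+t(a_2+a_1/3)$. Next, $\langle f_1,a_2\rangle=8t/9$, while all other atoms give at most $4t/9+\|u\|$. So $a_2$ is selected second. Lemma 3.4 therefore applies to $F$, and it contradicts (3.8). □

Our second theorem concerns *forward selection*, which at each step adds an atom minimizing the new residual. Conditions under which stepwise methods solve a subset selection problem were studied by Huo and Ni [5]. Here we require success for every response $f$.

**Theorem 3.8.** *Let $\mathbf\Phi$ be a normalized basis of $\mathbb R^n$, $n\ge3$. The following are equivalent:*

*(i) for every $f$, every run of forward selection attains $\sigma_m(f)$ for all $m$;*

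*(ii) for every $f$, some run of forward selection attains $\sigma_m(f)$ for all $m\le3$;*

*(iii) after changes of sign, $\langle\phi_i,\phi_j\rangle=\rho$ for all $i\ne j$ and some $\rho\in[0,1)$.*

*Proof.* Under (iii), the unselected atoms are always equidistant from the span of the selected ones. So forward selection and OMP have the same runs, and (i) follows from Proposition 2.1. Clearly (i) implies (ii).

Assume (ii), and let $f$ be a combination of three given atoms with nonzero coefficients. The run in (ii) must select exactly these three. Its first atom is a maximizer, and its first two span a nearest plane. By Lemma 3.6, every triple of atoms is orthonormal or of type B. Hence all scalar products of distinct atoms have the same modulus $\rho$. Choosing signs so that $\langle\phi_1,\phi_i\rangle=\rho$ for $i>1$ gives (iii). □

## 4 Comments and Remarks

Theorem 3.1 shows how much of the remark in [2] survives for countable dictionaries in dimension at least three. It is correct for linearly independent complex dictionaries, and it fails for real bases in every finite dimension.

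Redundancy is much more restrictive. A plane containing an orthonormal pair and a third atom has two atoms whose scalar product has modulus at least $1/\sqrt2$. So, in the same setting, the tetrahedron is the only linearly dependent optimal dictionary with coherence below $1/\sqrt2$.

The pure greedy algorithm replaces the projection by the update $f_m=f_{m-1}-\langle f_{m-1},\phi_m\rangle\phi_m$. If it attains $\sigma_m(f)$ at each step, then its approximants are orthogonal projections, so it performs a run of OMP. It can annihilate a generic vector of a plane in two steps only if that plane contains an orthonormal pair. This excludes types B and C. In type A the two algorithms agree. Thus, under the hypotheses of Theorem 3.1, the pure greedy algorithm is optimal exactly for type A; compare [8, 9].

Countability cannot be dropped from Theorem 3.1. By the Schmidt–Eckart–Young theorem [4], normalized rank-one matrices form an optimal dictionary. We have not attempted to classify uncountable examples.

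We also leave open the following question.

**Problem.** Describe the countable $2$-optimal dictionaries in dimension at least four.

The next example shows that this class is strictly larger than the one in Theorem 3.1.

**Proposition 4.1.** *Let $e_0,\dots,e_3$ be an orthonormal basis of $\mathbb R^4$. The six atoms*
$$(e_0\pm\sqrt2\,e_i)/\sqrt3,\qquad i=1,2,3,$$
*form a dictionary which is $2$-optimal but not $3$-optimal.*

*Proof.* The scalar products are $-1/3$ within each of the three pairs and $1/3$ between different pairs. The dictionary is of none of the types A, B, C, so it is not $3$-optimal by Theorem 3.1.

Any two pairs together form a dictionary of type C. Three atoms from different pairs form one of type B. Let $a$ be a maximizer for $f$, and let $\operatorname{span}(b,c)$ be a nearest plane. The atoms $a,b,c$ lie in a subdictionary of type B or C spanning a three-dimensional space $E$. Apply Proposition 2.1 to the projection of $f$ onto $E$, starting the run with $a$. It yields a plane through $a$ which is at least as close to $f$ as $\operatorname{span}(b,c)$.

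All other atoms are at the same distance from $\mathbb Ra$. So the second step of OMP finds a nearest plane through $a$, and $\|f_2\|=\sigma_2(f)$. □
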